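# Additivity Revisited or Which Distortion Measures Remain without Data Processing

Claude

*Autonomous unpublished manuscript*

**Abstract**—A distortion measure for the information bottleneck should be additive and invariant under sufficient statistics. Earlier descriptions of such divergences also assume a sum form or the data processing inequality. Here both assumptions are dropped, for strictly positive distributions on finite alphabets. If the divergence is weakly continuous, it is a sum over the complex zeros of $\sum p_i^zq_i^{1-z}$. If it is also nonnegative, it splits into a nonnegative sum over these zeros and a mixture of terms built from characteristic functions of the log-likelihood ratio. If it is nonnegative and differentiable on each alphabet, no other continuity is needed: it is a mixture of Fisher informations along the exponential arc between the two distributions. These differentiable divergences correspond one-to-one to the measures of sublinear growth on the line. One that is a Bregman divergence on two letters is proportional to information divergence on every alphabet.

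## I. INTRODUCTION

In the information bottleneck [1] a variable $X$ is compressed for the sake of a second variable $Y$. Harremoës and Tishby [2] treated this as a rate distortion problem in which the distortion is a divergence between two distributions of $Y$, and they asked which divergences are suitable. Two of their requirements are particularly basic. Coding of sequences calls for *additivity*,

$$D(P_1\times P_2,Q_1\times Q_2)=D(P_1,Q_1)+D(P_2,Q_2).\tag{1}$$

Irrelevant parts of $Y$ should have no influence, and this calls for *sufficiency*: $D$ is unchanged when letters are renamed, or when letters with the same ratio $p_i/q_i$ are merged.

In [2] both requirements were analyzed for separable divergences $\sum\delta(p_i,q_i)$, and then additivity and nonnegativity leave only information divergence, its reverse and their combinations. Separability excludes even the Rényi divergences. Mu, Pomatto, Strack and Tamuz [3] replaced it by the data processing inequality and obtained the mixtures of Rényi divergences. Extensions of their theorem [4], [5] keep that inequality, and the classification in [6] keeps the form of an $f$-divergence. We shall determine what additivity and sufficiency allow when only regularity is added.

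A *divergence* will be a real function $D(P,Q)$ of two strictly positive probability vectors on the same finite alphabet, defined for all finite alphabets. As in [2], it is *reflexive* if $D\ge0$ and $D(P,P)=0$. Put $L=\log(p_i/q_i)$. Two kinds of regularity are considered.

- $D$ is *weakly continuous* if $D(P_n,Q_n)$ converges whenever the variables $L_n$ are uniformly bounded and their distributions under $Q_n$ converge weakly. Rényi divergences of finite order, and finite-measure mixtures of them, have this property.
- $D$ is *differentiable* if it is a differentiable function of $(P,Q)$ on each fixed alphabet. No uniformity in the alphabet is required.

The results are expressed through the entire function

$$M(z)=\sum_i p_i^zq_i^{1-z}.\tag{2}$$

Let $Z$ denote its zeros in the open upper half-plane $\mathbb H$, counted with multiplicity. Since $M$ is a partition function, these are zeros in the sense of Yang and Lee [7]. For an entire function $F$ that is positive on $\mathbb R$ we define, on the closed half-plane $\overline{\mathbb H}$,

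$$v_F(t+is)=\frac{2}{s^2}\log\frac{F(t)}{|F(t+is)|},\qquad v_F(t)=(\log F)''(t).\tag{3}$$

Let $P_t$ be proportional to $p_i^tq_i^{1-t}$. Then $M(t+is)/M(t)$ is the characteristic function of $L$ under $P_t$, so $v_M\ge0$. The value $v_M(t)=\operatorname{Var}_{P_t}L$ is the Fisher information of the arc $(P_t)$.

We prove that every weakly continuous, reflexive, additive and sufficient divergence has the form

$$D(P,Q)=\int_{\overline{\mathbb H}}v_M\,d\mu+\sum_{\zeta\in Z}\varphi(\zeta),\qquad \mu\ge0,\ \varphi\ge0,\tag{4}$$

and that the sum over zeros cannot be omitted. We also prove that the differentiable, reflexive, additive and sufficient divergences are exactly

$$D(P,Q)=\int_{\mathbb R}\operatorname{Var}_{P_t}(L)\,d\nu(t),\qquad \nu\ge0,\ \ \nu([-T,T])=o(T).\tag{5}$$

It is classical that information divergence is of this form, with $d\nu=t\,dt$ on $[0,1]$. Its reverse has density $1-t$, and a Rényi divergence of order $\alpha$ has a triangular density with knots $0,1,\alpha$.

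Additive functionals without monotonicity were studied by Mattner [8]. On distributions with all moments finite he found that the continuous ones are the finite linear combinations of cumulants. For bounded variables the answer is much larger, and our method is different. It rests on three results about polynomials with positive coefficients [9], [10], [11], and on the use of potentials that Bergweiler and Eremenko [12] made in describing the zeros of such polynomials.

## II. ADDITIVITY

From now on $D$ is additive and sufficient. An exponential sum $F(z)=\sum a_ie^{x_iz}$ with $a_i>0$ defines a pair by $q_i\propto a_i$ and $p_i\propto a_ie^{x_i}$. The function $M$ of this pair differs from $F$ by a factor $ce^{xz}$. By sufficiency we may write $D(F)$ for $D(P,Q)$, and then

$$D(FG)=D(F)+D(G),\qquad D(ce^{xz})=0.$$

By a *transform* we mean $\int e^{uz}d\lambda(u)$, where $\lambda$ is a nonzero finite positive measure with compact support. A weakly continuous $D$ extends to all transforms by approximation. The extension is additive, it is continuous under weak convergence inside a fixed interval, and it is nonnegative if $D$ is.

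Fix $h>0$. For a nonzero polynomial $R$ with nonnegative coefficients put $D_h(R)=D(R(e^{hz}))$. Let $\mathcal R$ be the set of real polynomials that are positive on $[0,\infty)$. By Pólya's theorem [9], if $R\in\mathcal R$ then all coefficients of $(1+x)^NR$ are strictly positive for large $N$. Hence

$$D_h(R)=D_h\big((1+x)^NR\big)-ND_h(1+x)$$

extends $D_h$ additively to $\mathcal R$. Locally the same $N$ works for all polynomials of a given degree. So if $D$ is continuous, or differentiable, on each alphabet, then so is $D_h$ as a function of the coefficients.

Let $\Omega=\mathbb C\setminus[0,\infty)$. For $\omega\in\Omega$ put

$$\Gamma_\omega(x)=(1-x/\omega)(1-x/\bar\omega),\qquad g_h(\omega)=\tfrac12D_h(\Gamma_\omega).$$

Up to a constant, $R^2$ is the product of $\Gamma_\omega$ over the roots of $R$. Therefore

$$D_h(R)=\sum_{R(\omega)=0}g_h(\omega),\qquad R\in\mathcal R.\tag{6}$$

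We now let $h$ tend to zero. The tool is a theorem of Barnard, Dayawansa, Pearce and Weinberg [10]: *if $R$ has nonnegative coefficients, $R(0)=1$ and $\beta\ge0$, then $\prod(1-x/\omega)$, taken over the roots of $R$ with $|\arg\omega|>\beta$, has nonnegative coefficients.*

*Theorem 1:* If $D$ is additive, sufficient and weakly continuous, then there is a continuous function $w$ on $\mathbb H$ such that, for all pairs,

$$D(P,Q)=\lim_{N\to\infty}\sum_{\zeta\in Z,\ \operatorname{Im}\zeta\le N}w(\zeta).\tag{7}$$

*Proof:* For $\zeta=\tau+iy\in\mathbb H$ put $\gamma_\zeta(z)=(z-\zeta)(z-\bar\zeta)$ and

$$A_\zeta(z)=\int_0^{\pi/y}e^{u(z-\tau)}\sin(yu)\,du,\qquad B_\zeta(z)=1+e^{\pi(z-\tau)/y}.$$

Both are transforms, and $\gamma_\zeta A_\zeta=yB_\zeta$. Define the continuous function

$$w(\zeta)=D(B_\zeta)-D(A_\zeta).$$

This factorization has a lattice version. Let $\theta=hy<\pi$ and $X=xe^{-h\tau}$, and choose $n$ with $n\theta<\pi\le(n+1)\theta$. The polynomial $A_{h,\zeta}=\sum_{j=1}^nX^{j-1}\sin j\theta$ has positive coefficients. Since $\Gamma_{e^{h\zeta}}=1-2X\cos\theta+X^2$,

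$$\Gamma_{e^{h\zeta}}A_{h,\zeta}=\sin\theta-X^n\sin(n+1)\theta+X^{n+1}\sin n\theta,\tag{8}$$

and these coefficients are nonnegative too. Put $x=e^{hz}$, and let $h\to0$ and $\zeta_h\to\zeta$. After normalization, the measures behind $A_{h,\zeta_h}$ and (8) converge weakly, inside a fixed interval, to those behind $A_\zeta$ and $B_\zeta$. Thus

$$2g_h(e^{h\zeta_h})\to w(\zeta).\tag{9}$$

Let $F$ be an exponential sum with exponents in $[0,\ell]$, the smallest being $0$. Round the exponents down to multiples of $h$, and call the result $F_h=R_h(e^{hz})$. The extreme terms dominate when $|\operatorname{Re}z|$ is large, so for small $h$ all zeros of $F$ and $F_h$ lie in a fixed vertical strip.

Choose $N$ different from the imaginary parts of the zeros of $F$, and let $\zeta_1,\dots,\zeta_k$ be its zeros with $0<\operatorname{Im}\zeta\le N$. By Hurwitz's theorem, the zeros of $F_h$ in this region are $k$ points $\zeta_{j,h}\to\zeta_j$. By [10] with $\beta=hN$, the polynomial

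$$R_h\Big/\prod_j\Gamma_{\exp(h\zeta_{j,h})}$$

has nonnegative coefficients. At $x=e^{hz}$ it is the transform of a measure on $[0,\ell]$. After normalization it converges on $\mathbb R$ to

$$H_N=F\Big/\prod_j\gamma_{\zeta_j},$$

which is therefore also the transform of a measure on $[0,\ell]$. Now (6), (9) and weak continuity give

$$D(F)=\sum_{j=1}^kw(\zeta_j)+D(H_N).\tag{10}$$

By Hadamard's factorization, the variance of the normalized measure behind $H_N$ is

$$(\log H_N)''(0)=-\sum_{F(\zeta)=0,\ |\operatorname{Im}\zeta|>N}\zeta^{-2}.$$

This tends to zero as $N\to\infty$, because $F$ has exponential type. After centering, these measures converge to a point mass inside $[-\ell,\ell]$. Hence $D(H_N)\to0$. ■

For example, integrating $v_M(t)=-2\sum_{\zeta\in Z}\operatorname{Re}(t-\zeta)^{-2}$ against $t\,dt$ over $[0,1]$ gives

$$D(P\|Q)=2\sum_{\zeta\in Z}\left(\operatorname{Re}\frac1{1-\zeta}-\log\Big|1-\frac1\zeta\Big|\right).$$

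The summands here take both signs. Thus reflexivity does not simply mean $w\ge0$.

## III. REFLEXIVITY

In this section $D$ is also reflexive, and continuous on each alphabet. A polynomial with nonnegative coefficients satisfies $|R(x)|\le R(|x|)$. We shall see that this inequality, together with the location of the roots, accounts for all positivity. We use the following partial converse, due to De Angelis [11] and also stated in [12].

*If $R=a_0+\dots+a_dx^d$ is real, $a_0,a_1,a_{d-1},a_d>0$, and $|R(x)|<R(|x|)$ for all $x\in\Omega$, then some power of $R$ has positive coefficients.*

Write $x=re^{i\theta}$ and put

$$b(x)=\frac{r(1-\cos\theta)}{(1+r)^2},\qquad U_\omega=\tfrac12\log|\Gamma_\omega|,\qquad \kappa(x,\omega)=\frac{U_\omega(r)-U_\omega(x)}{b(x)}.$$

For $\omega=\varrho e^{i\psi}$ let

$$\sigma=\sin^2\tfrac\theta2,\qquad\eta=\sin^2\tfrac\psi2,\qquad S=\sinh^2\big(\tfrac12\log\tfrac r\varrho\big).$$

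Then

$$|\Gamma_\omega(x)|^2=16(r/\varrho)^2\big(S+\sin^2\tfrac{\theta-\psi}2\big)\big(S+\sin^2\tfrac{\theta+\psi}2\big),$$

and multiplying out gives

$$\kappa=-\frac{\log(1+\Delta)}{4b},\qquad \Delta=\frac{\sigma(\sigma+2S-4S\eta-2\eta)}{(S+\eta)^2}.\tag{11}$$

The quotient $\Delta/b$ extends continuously to $\hat{\mathbb C}\times\Omega$, where $\hat{\mathbb C}$ is the Riemann sphere. So $\kappa$ extends to a continuous map into $(-\infty,\infty]$, which is finite except at $x=\omega,\bar\omega$. Since $|1+x|^2=(1+r)^2(1-2b)$, we have $\kappa(\cdot,-1)\ge1$, with equality on the ray $[0,\infty]$.

For a measure $\rho$ on $\Omega$ put $\kappa_\rho=\int\kappa(\cdot,\omega)\,d\rho(\omega)$. For $R\in\mathcal R$ let $\kappa_R$ be the sum of $\kappa(\cdot,\omega)$ over the roots of $R$. Then

$$\kappa_R(0)=a_1/a_0,\qquad \kappa_R(\infty)=a_{d-1}/a_d,$$

and $\kappa_R\ge0$ if the coefficients are nonnegative. For $F(z)=R(e^{hz})$ and $z=t+is$ with $0\le s\le\pi/h$ we have

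$$\kappa_R(e^{hz})=c_h(z)\,v_F(z),\tag{12}$$

where $c_h=s^2/(2b(e^{hz}))$ extends to a positive continuous function on this strip.

*Lemma 2:* Let $\rho$ be a finite positive measure with compact support in $\Omega$. If $\kappa_\rho\ge0$ on $\Omega$, then $\int g_h\,d\rho\ge0$.

*Proof:* The function $\kappa_\rho$ is continuous near the ray, so it is nonnegative on all of $\hat{\mathbb C}$. Replace $\rho$ by $\rho+\varepsilon\delta_{-1}$, so that $\kappa_\rho\ge\varepsilon$. Approximate $\rho$ weakly, inside its support, by measures $\rho_j$ that are $1/j$ times a finite sum of unit point masses.

If $x_j\to x$, then $\liminf\kappa_{\rho_j}(x_j)\ge\kappa_\rho(x)$, as one sees by truncating $\kappa$ from above. By compactness, $\kappa_{\rho_j}>0$ everywhere for large $j$. The product $R$ of the $\Gamma_\omega$ over the point masses then satisfies the conditions of De Angelis. Some power of $R$ has positive coefficients, so $D_h(R)\ge0$, which means $\int g_h\,d\rho_j\ge0$. Let $j\to\infty$ and then $\varepsilon\to0$. ■

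*Lemma 3:* There is a finite positive measure $m_h$ on $\hat{\mathbb C}$ such that $\int\kappa_R\,dm_h\le D_h(R)$ for all $R\in\mathcal R$.

*Proof:* By (6) it is enough to obtain $\int\kappa(\cdot,\omega)\,dm\le g_h(\omega)$ for every $\omega\in\Omega$. Let $E\subset\Omega$ be finite and contain $-1$. Consider the convex cone of vectors $u\in\mathbb R^E$ for which some finite positive $m$ satisfies $\int\kappa(\cdot,\omega)\,dm\le u_\omega$ for all $\omega\in E$. This cone is closed, because $u_{-1}$ bounds the mass of $m$ and the integrals are lower semicontinuous in $m$.

If the cone does not contain $g_h|_E$, there is $\rho\in\mathbb R^E$ that is nonnegative on the cone and has $\sum\rho_\omega g_h(\omega)<0$. Taking $m=0$ shows that $\rho\ge0$. Taking $m=\delta_x$ shows that $\kappa_\rho(x)\ge0$ outside a finite set, and hence everywhere. This contradicts Lemma 2.

So the measures that satisfy the inequalities on $E$ form a nonempty weakly compact set. These sets have the finite intersection property, and we take $m_h$ in all of them. ■

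*Theorem 4:* Let $D$ be additive, sufficient, reflexive and weakly continuous. Then there are a positive Radon measure $\mu$ on $\overline{\mathbb H}$ and a function $\varphi:\mathbb H\to[0,\infty)$ such that (4) holds for all pairs. Conversely, whenever (4) is finite for all pairs, it defines an additive, sufficient and reflexive divergence.

*Proof:* The converse holds because $M$ depends only on the distribution of $L$ under $Q$ and is multiplicative on products. The direct statement is proved in three steps.

*The measure.* Since $\kappa$ is invariant under conjugation of $x$, we may assume that $m_h$ lives on the closed upper hemisphere. Transport $m_h$, without its atoms at $0$ and $\infty$, to the strip $0\le\operatorname{Im}z\le\pi/h$ by $x=e^{hz}$, and multiply it by $c_h$. Call the result $\mu_h$. By Lemma 3 and (12), every exponential sum $F$ with exponents in $h\mathbb Z$ satisfies $\int v_F\,d\mu_h\le D(F)$.

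Suppose that entire functions $F_j$, positive on $\mathbb R$, converge locally uniformly to such a function $F$. Then $\min(v_{F_j},C)\to\min(v_F,C)$ locally uniformly for every $C$. Away from the real axis this is clear, and near it we use

$$v_F(t+is)=2\int_0^1(1-u)\operatorname{Re}(\log F)''(t+ius)\,du.$$

Apply this to lattice approximations of the uniform distribution on $[0,1]$, for which $v_F>0$ everywhere. It follows that $\mu_h$ stays bounded on each compact set as $h\to0$. From now on $h\to0$ along a sequence for which $\mu_h$ converges vaguely to a measure $\mu$. For continuous $\chi\ge0$ with compact support, and $F_h\to F$ as above, truncation gives

$$\liminf\int\chi\,v_{F_h}\,d\mu_h\ge\int\chi\,v_F\,d\mu.\tag{13}$$

Every transform has lattice approximations, so

$$0\le\int v_F\,d\mu\le D(F)\quad\text{for all transforms }F.\tag{14}$$

In particular $v_{\gamma_\zeta}=v_{B_\zeta}-v_{A_\zeta}$ is $\mu$-integrable. Define

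$$\varphi(\zeta)=w(\zeta)-\int v_{\gamma_\zeta}\,d\mu.$$

*The function $\varphi$ is nonnegative.* We must control the part of $m_h$ that escapes to infinity. Fix $\zeta=\tau+iy$ and $\zeta'=\tau+iy'$ with $y'>y$. Put $\omega=e^{h\zeta}$ and $\omega'=e^{h\zeta'}$, and let

$$\Lambda=8(y'/y)^2,\qquad r_0=\tfrac\pi2\,y'\sqrt\Lambda .$$

We claim that, for small $h$,

$$\kappa(x,\omega)\ge16\,\kappa(x,\omega')\tag{15}$$

for all $x$ outside the image of the disc $|z-\tau|\le r_0$.

By continuity we may assume $x\in\Omega$, and we write $x=e^{hz}$ with $|\operatorname{Im}z|\le\pi/h$. In (11) the quantities $S$ and $\sigma$ are the same for $\omega$ and $\omega'$. For small $h$ we have $\eta'\le1/8$ and $1\le\eta'/\eta\le(y'/y)^2$. Moreover

$$S+\sigma\ge h^2|z-\tau|^2/\pi^2\ge\Lambda\eta'.$$

Hence (11) gives

$$\Delta'\ge\frac{\sigma(\sigma+S)}{2(S+\eta')^2},\qquad \Delta\le\frac{2\sigma(\sigma+S)}{(S+\eta)^2}\le4\Delta'\Big(\frac{S+\eta'}{S+\eta}\Big)^2.$$

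If $S\ge\eta'$, then $\Delta\le16\Delta'$. If $S<\eta'$, then $\sigma\ge(\Lambda-1)\eta'$, so

$$\Delta'\ge\Lambda(\Lambda-1)/8\ge4(\eta'/\eta)^2,$$

and therefore $\Delta\le\Delta'^2$. In both cases $1+\Delta\le(1+\Delta')^{16}$, which proves (15).

By (8), both $A_{h,\zeta'}$ and $\Gamma_{\omega'}A_{h,\zeta'}$ have nonnegative coefficients. So outside the image of the disc,

$$\kappa_{\Gamma_\omega}\ge16\,\kappa_{\Gamma_{\omega'}}\ge-16\,\kappa_{A_{h,\zeta'}}.$$

Let $0\le\chi\le1$ be continuous with compact support and equal to $1$ on the disc. Using Lemma 3 twice we get, for small $h$,

$$2g_h(\omega)\ge\int\chi\,v_{\Gamma_\omega(e^{hz})}\,d\mu_h-16\,D_h(A_{h,\zeta'}).$$

After normalization $\Gamma_\omega(e^{hz})$ converges to $\gamma_\zeta$. Let $h\to0$, use (9) and (13), and then let $\chi$ increase to $1$. The result is

$$\varphi(\zeta)\ge-16\,D(A_{\zeta'}).$$

The measure behind $A_{\zeta'}$ lives on $[0,\pi/y']$, so $D(A_{\zeta'})\to0$ as $y'\to\infty$. Thus $\varphi(\zeta)\ge0$.

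*The formula.* With the notation of (10) we have $v_F=\sum_jv_{\gamma_{\zeta_j}}+v_{H_N}$. Therefore

$$D(F)-\int v_F\,d\mu-\sum_{j=1}^k\varphi(\zeta_j)=D(H_N)-\int v_{H_N}\,d\mu.$$

By (14) the right-hand side lies between $0$ and $D(H_N)$, and $D(H_N)\to0$ as $N\to\infty$. ■

*Remark 5:* Formula (4) gives a weakly continuous divergence in each of the following cases.

- $\mu=0$, and $\varphi$ is continuous with compact support in $\mathbb H$.
- $\varphi=0$, and $\mu$ has compact support in $\mathbb R$.
- $\varphi=0$, and $\mu$ has a bounded density with compact support in $\mathbb H$.

Indeed, weak convergence makes $M_n$ converge locally uniformly. Hence the zeros converge, and $\log|M_n|$ converges locally in $L^1$.

A nonzero divergence of the first kind cannot be written with $\mu$ alone. For a two-letter pair with log odds ratio $h>0$, the zeros have imaginary part at least $\pi/h$, so the divergence vanishes when $h$ is small. But $v_M>0$ for $\operatorname{Im}z<2\pi/h$, and this would force $\mu=0$. Nonzero examples exist because every $\zeta$ is a zero of the two-letter sum $B_\zeta$.

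The representation also tells when all these distortion measures agree that one error is worse than another.

*Corollary 6:* Let two pairs have the functions $M$ and $M'$. Then $D(P,Q)\ge D(P',Q')$ for all additive, sufficient, reflexive and weakly continuous $D$ if and only if $H=M/M'$ is entire and $|H(t+is)|\le H(t)$ for all real $t,s$.

*Proof:* If $H$ has these properties, then $Z'\subseteq Z$ with multiplicities and $v_M\ge v_{M'}$, so (4) applies. Conversely, the first kind of divergence in Remark 5 shows that $Z'\subseteq Z$, so $H$ is entire. The third kind shows that $v_H\ge0$ almost everywhere, and the inequality follows by continuity. ■

## IV. DIFFERENTIABILITY

Iterative methods for the bottleneck problem use derivatives of the distortion, so it is natural to ask which additive divergences have them. Roots do not depend smoothly on the coefficients at a double root. This simple fact removes everything in (4) except the real axis, and it makes weak continuity unnecessary.

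*Theorem 7:* A divergence is additive, sufficient, reflexive and differentiable if and only if it has the form (5), where $\nu$ is a positive Radon measure on $\mathbb R$ with $\nu([-T,T])=o(T)$ as $T\to\infty$. The measure $\nu$ is unique.

*Proof:* Assume that $D$ has the four properties.

*The function $g_h$ is harmonic.* Fix $\omega\in\Omega$. For small complex $\varepsilon$ the polynomial

$$R_\varepsilon(x)=\big((x-\omega)^2-\varepsilon\big)\big((x-\bar\omega)^2-\bar\varepsilon\big)$$

belongs to $\mathcal R$, and by (6),

$$D_h(R_\varepsilon)=2g_h(\omega+\sqrt\varepsilon)+2g_h(\omega-\sqrt\varepsilon).$$

The left-hand side is differentiable in $(\operatorname{Re}\varepsilon,\operatorname{Im}\varepsilon)$ at $0$. When we average over $|\varepsilon|=r^2$, the linear term disappears. So the mean of $g_h$ over the circle of radius $r$ about $\omega$ is $g_h(\omega)+o(r^2)$. By Blaschke's theorem [13], a continuous function with this property at every point is harmonic.

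*Only the ray matters.* Let $\rho$ be a finitely supported signed measure on $\Omega$ with $\kappa_\rho>0$ on $[0,\infty]$. We claim that $\int g_h\,d\rho\ge0$. We may assume that $\rho$ is invariant under conjugation. Put

$$U(x)=\int U_\omega(x)\,d\rho(\omega)=\int\log|1-x/\omega|\,d\rho(\omega).$$

Choose a conjugation invariant open neighborhood $V$ of $[0,\infty]$ in $\hat{\mathbb C}$ whose closure avoids the support of $\rho$ and on whose closure $\kappa_\rho>0$. The difference $U(|x|)-U(x)=b\kappa_\rho$ is nonnegative on $V$ and tends to zero at the ray. On $\partial V$ it is at least $2\delta$ for some $\delta>0$. Define

$$u(x)=\begin{cases}\max\{U(x),\,U(|x|)-\delta\},&x\in V,\\ U(|x|)-\delta,&x\notin V.\end{cases}$$

Since $\kappa_\rho>0$ on the ray, $U(e^t)$ is convex, and so $U(|x|)$ is subharmonic for $x\ne0$. The function $u$ equals $U(|x|)-\delta$ near $\partial V$ and equals $U$ near the ray, including $0$ and $\infty$. Hence $u$ is subharmonic on $\mathbb C$, and $u(x)\le u(|x|)$.

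Let $\rho'=\nabla^2u/2\pi$. This is a positive, conjugation invariant measure with compact support in $\Omega$, and

$$\rho-\rho'=\nabla^2(U-u)/2\pi,$$

where $U-u$ has compact support in $\Omega$. Convolution with the logarithm shows that $u=\int U_\omega\,d\rho'$, so $\kappa_{\rho'}\ge0$ on $\Omega$. Integration against the harmonic function $g_h$ shows that $\int g_h\,d\rho=\int g_h\,d\rho'$. The claim now follows from Lemma 2.

*The measure.* By adding $\varepsilon\delta_{-1}$ we extend the claim to all finitely supported $\rho$ with $\kappa_\rho\ge0$ on the ray. Thus $\kappa_\rho\mapsto\int g_h\,d\rho$ is a well-defined positive functional on a subspace of $C[0,\infty]$ that contains $\kappa(\cdot,-1)=1$. By the Hahn–Banach and Riesz theorems there is a finite positive measure $m^*_h$ on $[0,\infty]$ with

$$D_h(R)=\int\kappa_R\,dm^*_h,\qquad R\in\mathcal R.\tag{16}$$

The polynomials $1+x/c$, $c>0$, already determine this measure. Indeed, with $\xi=1/(1+r)$,

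$$\kappa(r,-c)=\frac{c}{(1+(c-1)\xi)^2},\tag{17}$$

and expansion around $c=1$ yields all moments of $\xi$.

By (12), the part of $m_h^*$ on $(0,\infty)$ contributes $\int v_F\,d\nu_h$ to (16), for a Radon measure $\nu_h$ on $\mathbb R$. Let $k\ge2$. A polynomial in $e^{hz}$, regarded as a polynomial in $e^{hz/k}$, has $a_1=a_{d-1}=0$. The atoms of $m^*_{h/k}$ at $0$ and $\infty$ therefore do not contribute, and its divergence is $\int v_F\,d\nu_{h/k}$. By the uniqueness just shown, $m_h^*$ has no atoms at $0$ and $\infty$, and $\nu_h=\nu_{h/k}$. So all rational $h$ give the same measure $\nu$, and

$$D(F)=\int v_F\,d\nu\tag{18}$$

holds for all $F$ with rational exponents.

*Arbitrary exponents.* Put $\pi_i(t)=a_ie^{x_it}/F(t)$ and $d_{jl}=|x_j-x_l|$. Then

$$v_F(t)=\sum_{j<l}\pi_j\pi_l\,d_{jl}^2,\qquad \pi_j\pi_l\le Ce^{-|t|d_{jl}}\quad(j\neq l),\tag{19}$$

where $C$ is locally bounded in the coefficients. For $F=1+e^{\delta z}$ we have

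$$v_F(t)=\frac{\delta^2}{4\cosh^2(\delta t/2)}.\tag{20}$$

Hence $\int e^{-\delta|t|}d\nu<\infty$ for all $\delta>0$. Given $F$ with distinct exponents, approximate them by rational numbers. By (19), dominated convergence and the continuity of $D$, formula (18) holds for $F$. The measure $\nu$ is unique by (17).

The function $\delta\mapsto D(1+e^{\delta z})$ is differentiable and has its minimum $0$ at $\delta=0$, so it is $o(\delta)$. By (20) it is at least a constant times $\delta^2\nu([-1/\delta,1/\delta])$. This gives the growth condition.

*The converse.* Let $\nu$ satisfy the growth condition. Only finiteness and differentiability of (5) need proof. The derivatives of $v_F(t)$ with respect to $\log a_i$ and $x_i$ are $\pi_i''$ and $2\pi_i'+t\pi_i''$. We have

$$|\pi_i'|\le\sum_j\pi_i\pi_jd_{ij},\qquad |\pi_i''|\le2v_F.$$

By (19), on compact parameter sets $v_F$ and its derivatives are bounded by a constant times $\sum_{j<l}d_{jl}e^{-|t|d_{jl}/2}$. For every $d\ge0$, integration by parts gives

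$$\int_{|t|>T}d\,e^{-|t|d/2}\,d\nu(t)\le2\sup_{T'\ge T}\frac{\nu([-T',T'])}{T'}.$$

The right-hand side tends to zero and does not depend on $d$. So the integrals of $v_F$ and of its derivatives converge uniformly on compact parameter sets, and $D$ is continuously differentiable. ■

## V. THE BOTTLENECK EQUATIONS

The bottleneck equations rely on the mean being the best reconstruction point, which is the characteristic property of Bregman divergences [2], [14]. On three or more letters, a sufficient Bregman divergence is proportional to information divergence. On two letters this fails, and there is an infinite-dimensional family of others [15]. Theorem 7 shows that none of the others is part of a differentiable, additive and sufficient distortion measure that is reflexive on all alphabets.

*Corollary 8:* Two additive, sufficient, reflexive and differentiable divergences that agree on all two-letter pairs with one fixed odds ratio different from $1$ agree on all alphabets.

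*Proof:* These pairs correspond to the sums $1+e^{hz}/c$ with $h$ fixed and $c>0$. By (12) and (17) their divergences determine $\nu$. ■

*Corollary 9:* Let $D$ be additive, sufficient, reflexive and differentiable. If $D$ is a Bregman divergence on the two-letter alphabet, then it is proportional to information divergence on every alphabet.

*Proof:* Let $P=(p,1-p)$ and $Q=(q,1-q)$, and let $\lambda_p,\lambda_q$ be their log odds. Formula (5) reads

$$D(P,Q)=\int\frac{(\lambda_p-\lambda_q)^2\,d\nu(t)}{4\cosh^2\big(\tfrac12(\lambda_q+t(\lambda_p-\lambda_q))\big)}.$$

The convex generator $f$ of the Bregman divergence is twice differentiable at some $q$. Letting $p\to q$ there and using Fatou's lemma, we see that $\nu(\mathbb R)<\infty$. By dominated convergence,

$$\frac{D(P,Q)}{(p-q)^2}\to\frac{\nu(\mathbb R)}{q(1-q)}$$

for every $q$. Hence

$$f(q)-2\nu(\mathbb R)\big(q\log q+(1-q)\log(1-q)\big)$$

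has second symmetric derivative zero everywhere, and so it is affine. Thus $D(P,Q)=2\nu(\mathbb R)D(P\|Q)$ on two letters, and Corollary 8 applies. ■

## VI. CONCLUSION

We have described additive and sufficient divergences of strictly positive distributions without assuming separability or data processing. The table lists what each further property leaves.

| Further property | Class of divergences |
|---|---|
| Weak continuity | Sums over zeros, (7) |
| Weak continuity and reflexivity | Of the form (4) |
| Differentiability and reflexivity | Exactly (5) |
| Data processing, in the setting of [3] | Rényi mixtures [3] |
| Differentiability, reflexivity, Bregman on two letters | Multiples of information divergence |

So additivity and sufficiency leave a wide choice. Under weak continuity one may even choose a nonnegative, compactly supported continuous function on a half-plane at will. Differentiability reduces the choice of a reflexive divergence to a measure on the line, and the requirement behind the bottleneck equations, imposed on two letters only, reduces it to a choice of unit.

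Two questions are left open. We have not characterized explicitly the pairs $(\mu,\varphi)$ for which (4) is weakly continuous, beyond the cases in Remark 5, and we do not claim that this pair is unique. Nor do we know whether (4) holds for reflexive, additive and sufficient divergences that are merely continuous on each alphabet.
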